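# The Price of Mixture Size for Online Learning in Schrödinger Bridge

Claude

*Autonomous unpublished manuscript*

## Abstract

Online mirror descent (OMD) stabilizes Schrödinger bridge solvers by averaging the log-potentials of their successive estimates. Its guarantees concern exact iterates, whereas the implemented algorithm stores a Gaussian mixture with $M$ components. We determine the cost of this restriction when the source is sub-Gaussian and each estimated potential is a mixture of a fixed number $K\ge2$ of unit-covariance Gaussians with bounded means. A randomized learner with $M$ full-covariance components attains expected reverse-KL regret $O(\log T+T/M)$, with constants independent of the dimension $d$. When $d$ exceeds a constant multiple of $M$, no $M$-component learner achieves a better order, even on i.i.d. two-component estimates. Hence a dimension-free $O(\sqrt T)$ guarantee is attainable exactly when $M=\Omega(\sqrt T)$. For each fixed $\delta\in(0,1]$, a lower bound of order $T/M^{1+\delta}$ persists when $d\ge M^\delta$ and $M$ is large. With diagonal covariances, the worst-case regret is linear unless $M$ is exponential in $d$.

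## 1 Introduction

The Schrödinger bridge (SB) connects two distributions by the process closest to Brownian motion, and it is now a standard tool for generative modeling. Simulation-free solvers such as LightSB (Korotin et al., 2024) make it tractable by representing one Schrödinger potential as a Gaussian mixture. Their estimates $\pi^\circ_1,\pi^\circ_2,\dots$ fluctuate during training. Han et al. (2025) proposed to treat these estimates as an online problem with costs $F_t(\pi)=\mathrm{KL}(\pi\Vert\pi_t^\circ)$, and to aggregate them by **online mirror descent**:

$$\pi_{t+1}=\arg\min_\pi\ \big\{\eta_t\,\mathrm{KL}(\pi\Vert\pi_t^\circ)+(1-\eta_t)\,\mathrm{KL}(\pi\Vert\pi_t)\big\}.\tag{1}$$

For the exact iterates, they give an $O(\sqrt T)$ regret bound and an $O(1/T)$ convergence rate under Lipschitz and log-Sobolev assumptions. Their algorithm, the variational mirrored Schrödinger bridge (VMSB), carries out (1) within Gaussian mixtures of a fixed size.

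The exact update leaves this family. It forms a geometric mean of the estimates, and a geometric mean of Gaussian mixtures need not be a finite Gaussian mixture. This raises the question of which guarantees any mixture-valued algorithm can have.

In this paper, we answer the question up to constant factors in high dimension. We assume a sub-Gaussian source and estimates with at most $K$ unit-covariance components of bounded mean, where $K\ge2$ is fixed. Table 1 lists the results.

**Table 1.** Expected regret over $T$ rounds. The constants in our bounds do not depend on $d$, $M$ or $T$.

| Learner | Range | Regret |
|---|---|---|
| Exact OMD (Han et al.) | their assumptions | $O(\sqrt T)$ |
| Any, $M$ components (Theorem 1) | $d\ge CM$ | $\Omega(\log T+T/M)$ |
| Any, $M$ components (Theorem 2) | $d\ge M^\delta$, $M$ large | $\Omega_\delta(T/M^{1+\delta})$ |
| Any, $M$ diagonal components (Theorem 3) | $d\ge C\log(2M)$ | $\Omega(T)$ |
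| Randomized, $M$ components (Theorem 4) | all $d$ | $O(\log T+T/M)$ |

**Our contributions.** Within this setting, we establish the following.

- For $d\ge CM$, we construct two-component estimates whose geometric mean is at divergence $\Omega(1/M)$ from every $M$-component model, whatever its covariances. VMSB with a fixed $M$ therefore has linear worst-case regret in these dimensions, regardless of its step sizes or inner optimizer (§4.1).
- We show that the exponent of $M$ cannot be improved when $d$ is any fixed power of $M$. Diagonal covariances require exponentially many components (§4.2–4.3).
- We represent every geometric mean of estimates as a positive Gaussian mixture that can be sampled with dimension-free variance. This yields a learner that matches Theorem 1 (§5).

## 2 Related Work

**MD and SB.** Aubin-Frankowski et al. (2022) and Karimi et al. (2024) study Sinkhorn as mirror descent on measures. Korotin et al. (2024) prove universal approximation for mixture potentials. The closest work is Han et al. (2025), whose online problem we adopt. Our lower bounds do not contradict their analysis of exact iterates. They show that it cannot be transferred to mixtures of fixed size.

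**Online learning.** Logarithmic regret is familiar for exponential families and for relatively strongly convex losses (Azoury & Warmuth, 2001; Zhou et al., 2020). Matching lower bounds are known for quadratic losses (Takimoto & Warmuth, 2000). Our $\log T$ terms follow these arguments and are not claimed as new. Chérief-Abdellatif et al. (2019) and Ohn (2026) give regret upper bounds for approximate posteriors in other prediction problems. Our subject is the optimal dependence on the number of components.

**Mixture approximation.** Li & Barron (1999) obtain an $O(1/M)$ forward-KL rate. Huix et al. (2024) obtain an $O(\log M/M)$ reverse-KL rate for targets that are themselves location mixtures, with a target-dependent constant. Geometric means come with no such representation, so we must construct one. Ma et al. (2024) prove sharp bounds for one-dimensional location mixtures, where convergence is much faster. We know of no earlier matching bounds for geometric means with unrestricted component covariances.

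**Borrowed techniques.** The upper bound combines Maurey's sampling argument (Pisier, 1981), randomized exponential series (Beskos et al., 2006), and the Gaussian representation of Bessel kernels (Stein, 1970). Projecting away from component means is a familiar device in mixture estimation (see, e.g., arXiv:2612.46005). Theorem 2 uses parameter counting, as in Maiorov (1999), and nearly orthogonal Hermite components, as in Diakonikolas et al. (2017). Theorem 3 uses the entropy bound for mixtures of Jaakkola & Jordan (1998).

## 3 The Online Problem and Its Basic Properties

**Notation.** Write $\gamma_x=\mathcal N(x,I)$, $\gamma=\gamma_0$ and $\rho(\varphi)=\int\varphi\,d\rho$. We identify laws with their densities, and $Z$ denotes a standard Gaussian vector. Rescaling space sets the volatility to one. Unless stated otherwise, the constants $c,C>0$ depend only on the parameters $K,R,\sigma$ below, and may change between lines.

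**Assumption 1 (Source).** The source $X\sim\mu$ satisfies $\mathbb Ee^{\langle u,X\rangle}\le e^{\sigma^2|u|^2/2}$ for all $u\in\mathbb R^d$.

This covers standard Gaussian and point sources. By Chebyshev's inequality, $\Pr(|\langle a,X\rangle|\le2\sigma)\ge3/4$ for every unit vector $a$.

**Mixture models.** Let $\mathcal C$ be the set of laws of $(X,Y)$ with first marginal $\mu$, and write $\pi^x$ for the conditional law of $Y$. An adjusted potential $v$ defines a coupling by $\pi^x(y)\propto e^{\langle x,y\rangle}v(y)$. The LightSB class $\mathcal G_M$ consists of the couplings with

$$v=\sum_{j=1}^M\alpha_j\,\mathcal N(m_j,\Sigma_j),\qquad\alpha_j\ge0,\quad\Sigma_j\succ0.$$

Each conditional is then a mixture of the Gaussians $\mathcal N(m_j+\Sigma_jx,\Sigma_j)$.

For a Lipschitz function $f$, let $\pi[f]$ be the coupling with $v=e^f\gamma$, so that $\pi[f]^x\propto e^f\gamma_x$. It is the SB between $\mu$ and its own second marginal.

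**Assumption 2 (Estimates).** Fix $K\ge2$ and $R>0$. Each estimate is $\pi_t^\circ=\pi[f_t]$, where $f_t$ belongs to

$$\mathcal F=\Big\{y\mapsto\log\sum_{k=1}^K\beta_ke^{\langle m_k,y\rangle}:\ \beta_k\ge0,\ \sum_k\beta_k=1,\ |m_k|\le R\Big\}.$$

These are the LightSB models with at most $K$ unit-covariance components and means of norm at most $R$. Every $f\in\mathcal F$ is smooth and $R$-Lipschitz.

**Regret.** In round $t$, the learner outputs $\pi_t$ and then observes $f_t$. The adversary may use the entire past, but not the learner's current random choices. The regret is

$$\mathrm{Reg}_T=\sum_{t=1}^TF_t(\pi_t)-\inf_{u\in\mathcal C}\sum_{t=1}^TF_t(u).$$

**Dual averages.** Put $\pi(f)=\mathbb E_\pi f(Y)$ and $\Lambda(f)=\mathbb E\log\gamma_X(e^f)$. Then

$$\mathrm{KL}(\pi\Vert\pi[f])=\mathrm{KL}(\pi\Vert\pi[0])-\pi(f)+\Lambda(f).\tag{2}$$

For a law $\mathsf P$ on $\mathcal F$, let $f_{\mathsf P}=\int f\,d\mathsf P$. Averaging (2) gives

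$$\int\mathrm{KL}(\pi\Vert\pi[f])\,d\mathsf P=\mathrm{KL}(\pi\Vert\pi[f_{\mathsf P}])+\int\Lambda(f)\,d\mathsf P-\Lambda(f_{\mathsf P}).\tag{3}$$

The geometric mean $\pi[f_{\mathsf P}]$ is the dual average of Han et al. If the $f_t$ are i.i.d. with law $\mathsf P$, using it as the comparator yields

$$\mathbb E\,\mathrm{Reg}_T\ge\sum_{t=1}^T\mathbb E\,\mathrm{KL}(\pi_t\Vert\pi[f_{\mathsf P}]).\tag{4}$$

By (3), the update (1) over $\mathcal C$ with $\eta_t=1/t$ produces $\pi[\bar f_t]$, where $\bar f_t=t^{-1}\sum_{s\le t}f_s$ and $\bar f_0=0$. We record two preliminary facts.

**Lemma 1 (Lipschitz tilts).** *Let $q\propto e^f\gamma_x$, with $f$ $L$-Lipschitz. Then:*

- *(a) $\mathrm{KL}(q\Vert\gamma_x)\le L^2/2$ and $W_2(q,\gamma_x)\le L$.*
- *(b) $\mathrm{Var}_q\,\varphi\le(1+L)^2\mathrm{Lip}(\varphi)^2$ for every Lipschitz $\varphi$.*
- *(c) $\mathrm{KL}(\rho\Vert\gamma_x)\le2\,\mathrm{KL}(\rho\Vert q)+2L^2$ for every finite Gaussian mixture $\rho$.*

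**Lemma 2 (Exact OMD).** *Under Assumptions 1–2, playing $\pi[\bar f_{t-1}]$ has regret at most $2R^2(1+R)^2\log(eT)$ on every sequence. On an i.i.d. stream with law $\mathsf P$,*
$$\mathbb E\,\mathrm{KL}(\pi[\bar f_T]\Vert\pi[f_{\mathsf P}])\le4R^2(1+R)^2/T.$$

Exact OMD thus performs well on all the streams constructed below. Any regret beyond order $\log T$ is due to the mixture restriction. All proofs are in Appendix A.

## 4 Limits of Mixture-Valued Learning

### 4.1 A symmetry obstruction

A mixture of $M$ Gaussians becomes centrally symmetric once its $M$ means are projected out. A geometric mean can be skewed in many more than $M$ directions. The next lemma turns this observation into a bound that does not involve the component covariances.

**Lemma 3 (Skewness).** *Let $q=\bigotimes_{i=1}^nq_i$, where $q_i=e^{-V_i}$ and $V_i''\ge1/2$. Let $\kappa_i$ be the third central moment of $q_i$, and suppose that*
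$$m:=\sum_i|\kappa_i|-4M\max_i|\kappa_i|>0.$$
*Every mixture $\rho$ of $M$ laws, each centrally symmetric about some point, satisfies*
$$\mathrm{KL}(\rho\Vert q)\ge\frac{m^2}{2m^2+720n}.$$

We apply the lemma to $n\asymp M$ estimates, each with two unequally weighted components along its own coordinate axis. Averaging leaves a third moment of order $1/n$ in a constant fraction of the coordinates, so $m$ is of constant order.

**Theorem 1 (Lower bound).** *Under Assumptions 1–2, let $d\ge CM$.*

*(a) There is a finitely supported law $\mathsf P$ on two-component estimates such that*
$$\mathrm{KL}(\pi\Vert\pi[f_{\mathsf P}])\ge c/M\quad\text{for all }\pi\in\mathcal G_M.$$

*(b) For every $T$ and every possibly randomized learner with outputs in $\mathcal G_M$, some i.i.d. stream of two-component estimates gives*
$$\mathbb E\,\mathrm{Reg}_T\ge c\big(\log(eT)+T/M\big).$$
*Some such stream, with law $\mathsf P$, also gives $\mathbb E\,\mathrm{KL}(\pi_{T+1}\Vert\pi[f_{\mathsf P}])\ge c(1/T+1/M)$.*

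*Both parts remain true for couplings whose conditionals are arbitrary mixtures of $M$ centrally symmetric laws.*

The last sentence covers Student-$t$ components, as well as mixture parameters that depend on $x$ through a neural network.

### 4.2 More components than dimensions

When $M\ge d$, the means can span the whole space and Lemma 3 gives nothing. A counting argument shows that the exponent nevertheless persists.

**Theorem 2 (Polynomially many components).** *Under Assumptions 1–2, fix $\delta\in(0,1]$. There are $c_\delta,M_\delta>0$, depending only on $\delta,R,\sigma$, with the following property. If $M\ge M_\delta$ and $d\ge M^\delta$, some finitely supported law $\mathsf P$ on two-component estimates satisfies*
$$\mathrm{KL}(\pi\Vert\pi[f_{\mathsf P}])\ge c_\delta M^{-1-\delta}\quad\text{for all }\pi\in\mathcal G_M.$$
*On the corresponding i.i.d. stream, every learner with outputs in $\mathcal G_M$ has $\mathbb E\,\mathrm{Reg}_T\ge c_\delta TM^{-1-\delta}$.*

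### 4.3 Diagonal covariances

LightSB is commonly implemented with diagonal covariances. Although our estimates are themselves diagonal, this choice is far more costly for the learner.

**Theorem 3 (Diagonal learners).** *Under Assumptions 1–2, let $d\ge C\log(2M)$. There is a law $\mathsf P$, supported on two estimates with at most two components each, such that $\mathrm{KL}(\pi\Vert\pi[f_{\mathsf P}])\ge c$ for every $\pi\in\mathcal G_M$ with diagonal covariances. On the corresponding i.i.d. stream, every learner restricted to these models has $\mathbb E\,\mathrm{Reg}_T\ge cT$.*

## 5 A Mixture Learner with Optimal Regret

### 5.1 A positive representation of log-potentials

Let $r=\min(K,d)$, and let $\tau$ have the $\mathrm{Gamma}(K+1,1)$ law, independently of $Z$.

**Lemma 4 (Positive representation).** *There is $\lambda=\lambda(K,R)$ with the following property. For every $f\in\mathcal F$, there are a vector $\ell_f$ with $|\ell_f|\le R$, an $r\times d$ matrix $A_f$ with orthonormal rows, and a function $c_f$ with $0\le c_f(u)\le C(1+|u|)$, such that*
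$$\lambda+f(y)-\langle\ell_f,y\rangle=\mathbb E\,c_f\big(A_fy+\sqrt{2\tau}\,Z\big).\tag{5}$$

The right side is a positive superposition of Gaussian bumps. Products of such bumps are again Gaussian, so the exponential series converts (5) into a mixture.

### 5.2 Sampling the geometric mean

Let $\mathsf P$ be finitely supported on $\mathcal F$. Put

$$\ell=\int\ell_f\,d\mathsf P,\qquad h(y)=\exp\big(\lambda+f_{\mathsf P}(y)-\langle\ell,y\rangle\big),\qquad\varsigma=8(1+\sigma^2).$$

By (5), $h\ge1$. Write $p_B$ for the density of $\mathcal N(0,B)$.

**Algorithm 1 (Compression to $M\ge2$ components).**

1. Draw $N\ge1$ with $\Pr(N=n)=2^{-n}$.
2. Independently draw $f^{1},\dots,f^{N}\sim\mathsf P$ and copies $\tau_1,\dots,\tau_N$ of $\tau$.
3. Stack the matrices $A_{f^i}$ into $A$. Set $B=\mathrm{diag}(2\tau_1I_r,\dots,2\tau_NI_r)$ and $S=B+\varsigma AA^{\mathsf T}$.
4. Draw $U=(U_1,\dots,U_N)\sim\mathcal N(0,S)$ and form
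$$H(y)=\frac{2^N}{N!}\Big(\prod_{i=1}^Nc_{f^i}(U_i)\Big)\frac{p_B(U-Ay)}{p_S(U)}.$$
5. From $M-1$ independent repetitions, form $\hat h=1+\frac1{M-1}\sum_jH_j$. Return the coupling $\hat\pi$ with potential $v(y)=\gamma(y)e^{\langle\ell,y\rangle}\hat h(y)$.

Each sampled term of $v$ is a nonnegative multiple of a Gaussian density with precision $I+A^{\mathsf T}B^{-1}A$. Hence $\hat\pi\in\mathcal G_M$. Each sampled component uses two estimates on average, and no high-dimensional normalizing integral is needed.

**Proposition 1 (Compression).** *Under Assumptions 1–2, for every $R$-Lipschitz function $f'$,*
$$\mathbb E\,\mathrm{KL}(\hat\pi\Vert\pi[f'])\le\mathrm{KL}(\pi[f_{\mathsf P}]\Vert\pi[f'])+C/M.$$

Taking $f'=f_{\mathsf P}$ shows that Theorem 1(a) is sharp. Allowing a general $f'$ is what the online problem needs. The first-order sampling error has mean zero, so the next cost increases by $O(1/M)$ rather than $O(M^{-1/2})$.

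### 5.3 The online guarantee

The learner starts from $\pi_1=\pi[0]$. In each later round, it applies Algorithm 1 to the empirical law of the past estimates, using fresh randomness. If $M=1$, it always plays $\pi[0]$.

**Theorem 4 (Upper bound).** *Under Assumptions 1–2, for all $d,M,T$, this learner has outputs in $\mathcal G_M$ and satisfies*
$$\mathbb E\,\mathrm{Reg}_T\le C\big(\log(eT)+T/M\big).$$
*On an i.i.d. stream with law $\mathsf P$, it also satisfies $\mathbb E\,\mathrm{KL}(\pi_{T+1}\Vert\pi[f_{\mathsf P}])\le C(1/T+1/M)$.*

Theorems 1 and 4 determine the minimax rates for $d\ge CM$. Uniformly in the dimension, $O(\sqrt T)$ regret is attainable exactly when $M=\Omega(\sqrt T)$. Logarithmic regret is attainable exactly when $M=\Omega(T/\log T)$, and $O(1/T)$ convergence exactly when $M=\Omega(T)$.

**Remark 1 (Mixture comparators).** The $T/M$ lower bound does not require an infinite-dimensional comparator. For the law in Theorem 1(a), Proposition 1 provides a fixed $u\in\mathcal G_{M'}$ with $\mathrm{KL}(u\Vert\pi[f_{\mathsf P}])\le C/M'$. By (3), the expected regret against $u$ is at least $T(c/M-C/M')$. A comparator with a sufficiently large constant multiple of $M$ components is therefore enough.

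## 6 Conclusion

For bounded unit-covariance estimates and a sub-Gaussian source, the dimension-free minimax regret of $M$-component SB learners is of order $\log T+T/M$. The second term comes from representing the geometric mean, so no change of step size or optimizer can remove it. Attaining this rate requires off-diagonal covariances.

**Limitations.** Our upper-bound constant grows rapidly with $K$, $R$ and $\sigma$, and we make no claim of practical efficiency. The estimates have a common covariance. We do not determine the full-covariance rate when $M$ is superpolynomial in $d$.

**Future research.** It remains open whether deterministic learners attain the same regret against adaptive adversaries. Other natural questions are the optimal dependence on $K$ and the regret against comparators with exactly $M$ components.

## References

- Aubin-Frankowski, Korba, Léger (2022). Mirror descent with relative smoothness in measure spaces, with application to Sinkhorn and EM. *NeurIPS*.
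- Azoury, Warmuth (2001). Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*.
- Bakry, Gentil, Ledoux (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.
- Beskos, Papaspiliopoulos, Roberts, Fearnhead (2006). Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *JRSS B*.
- Chérief-Abdellatif, Alquier, Khan (2019). A generalization bound for online variational inference. arXiv:1904.03920.
- Diakonikolas, Kane, Stewart (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.
- Han, Kim, Yoo, Zhang (2025). Variational online mirror descent for robust learning in Schrödinger bridge. *TMLR*; arXiv:2504.02618.
- Huix, Korba, Durmus, Moulines (2024). Theoretical guarantees for variational inference with fixed-variance mixture of Gaussians. *ICML*.
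- Jaakkola, Jordan (1998). Improving the mean field approximation via the use of mixture distributions. *Learning in Graphical Models*.
- Karimi, Hsieh, Krause (2024). Sinkhorn flow as mirror flow. *AISTATS*.
- Korotin, Gushchin, Burnaev (2024). Light Schrödinger bridge. *ICLR*.
- Li, Barron (1999). Mixture density estimation. *NeurIPS*.
- Ma, Wu, Yang (2024). On the best approximation by finite Gaussian mixtures. arXiv:2404.08913.
- Maiorov (1999). On best approximation by ridge functions. *J. Approx. Theory*.
- Ohn (2026). Fast rates in Bayesian online learning with approximate posteriors. arXiv:2608.25706.
- Pisier (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*.
- *Separation-dependent minimax rates for finite location-scale Gaussian mixtures*. arXiv:2612.46005.
- Stein (1970). *Singular Integrals and Differentiability Properties of Functions*. Princeton.
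- Takimoto, Warmuth (2000). The minimax strategy for Gaussian density estimation. *COLT*.
- Zhou, Portella, Schmidt, Harvey (2020). Regret bounds without Lipschitz continuity: online learning with relative-Lipschitz losses. *NeurIPS*.

## Appendix A: Theoretical Details and Proofs

**Background inequalities.** We use the following standard results (Bakry et al., 2014). The Talagrand and Gaussian log-Sobolev inequalities state that

$$W_2(q,\gamma_x)^2\le2\,\mathrm{KL}(q\Vert\gamma_x)\le q\big(|\nabla\log(q/\gamma_x)|^2\big).$$

If $q=e^{-V}$ with $\nabla^2V\succeq\alpha I$, the Poincaré inequality gives $\mathrm{Var}_q\,\varphi\le\alpha^{-1}q(|\nabla\varphi|^2)$. We also use $\int(\sqrt p-\sqrt q)^2\le\mathrm{KL}(p\Vert q)$ and $\|p-q\|_1^2\le2\,\mathrm{KL}(p\Vert q)$.

Throughout, $g(z)=\log\cosh(Rz)$.

### A.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Part (a) follows from the background inequalities. An optimal coupling and the Gaussian Poincaré inequality give
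$$\|\varphi-\gamma_x(\varphi)\|_{L^2(q)}\le(1+L)\mathrm{Lip}(\varphi),$$
which proves (b).

For (c), put $D=\mathrm{KL}(\rho\Vert\gamma_x)<\infty$. The Jensen and Talagrand inequalities give
$$D-\mathrm{KL}(\rho\Vert q)=\rho(f)-\log\gamma_x(e^f)\le\rho(f)-\gamma_x(f)\le L\sqrt{2D}\le L^2+D/2.\qquad\square$$

*Proof of Lemma 2.* Let $f,f'$ be $R$-Lipschitz. Along the segment joining them, the derivative of $\pi[\cdot](\varphi)$ is an averaged covariance, and the second derivative of $\Lambda$ is an averaged variance. Lemma 1(b) yields

$$\begin{aligned}|\pi[f'](\varphi)-\pi[f](\varphi)|&\le(1+R)^2\,\mathrm{Lip}(f'-f)\,\mathrm{Lip}(\varphi),\\ \Lambda(f')-\Lambda(f)-\pi[f](f'-f)&\le\tfrac12(1+R)^2\,\mathrm{Lip}(f'-f)^2.\end{aligned}\tag{6}$$

By (3), the best cumulative cost is $\sum_t\Lambda(f_t)-T\Lambda(\bar f_T)$. By (2) and summation by parts, the regret equals
$$\sum_{t=1}^Tt\Big(\Lambda(\bar f_t)-\Lambda(\bar f_{t-1})-\pi[\bar f_{t-1}](\bar f_t-\bar f_{t-1})\Big).$$
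Since $\mathrm{Lip}(\bar f_t-\bar f_{t-1})\le2R/t$, the first claim follows from (6).

For the second claim, adding the divergence in the opposite direction gives
$$\mathrm{KL}(\pi[\bar f_T]\Vert\pi[f_{\mathsf P}])\le\big(\pi[\bar f_T]-\pi[f_{\mathsf P}]\big)(\bar f_T-f_{\mathsf P}).$$
The term involving $\pi[f_{\mathsf P}]$ has mean zero. Let $\bar f_T^{(s)}$ be the average with $f_s$ replaced by an independent copy. Then $\mathbb E\,\pi[\bar f_T^{(s)}](f_s-f_{\mathsf P})=0$. The expectation of the right side is therefore
$$\frac1T\sum_{s=1}^T\mathbb E\big(\pi[\bar f_T]-\pi[\bar f_T^{(s)}]\big)(f_s-f_{\mathsf P})\le(1+R)^2\,\frac{2R}T\,2R.\qquad\square$$

### A.2 Proofs of Lemma 3 and Theorem 1

*Proof of Lemma 3.* Translate both laws so that $q$ is centered. Let $\Pi$ be the orthogonal projection onto the span of the $M$ centers of symmetry, and put $Q=I-\Pi$. Let $\rho',q'$ be the images of $\rho,q$ under $Q$. Then $\rho'$ is symmetric about zero.

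On the range of $Q$, put $q'_-(z)=q'(-z)$ and $\mathsf B=\int\sqrt{q'q'_-}$. Data processing, symmetry and Jensen's inequality give
$$\mathrm{KL}(\rho\Vert q)\ge\tfrac12\mathrm{KL}(\rho'\Vert q')+\tfrac12\mathrm{KL}(\rho'\Vert q'_-)\ge-\log\mathsf B\ge1-\mathsf B.$$
For an odd function $\Phi$, Cauchy–Schwarz gives
$$4q'(\Phi)^2=\Big(\int\Phi\,\big(\sqrt{q'}-\sqrt{q'_-}\big)\big(\sqrt{q'}+\sqrt{q'_-}\big)\Big)^2\le8(1-\mathsf B)\,q'(\Phi^2).$$
Consequently,
$$\mathrm{KL}(\rho\Vert q)\ge\frac{q'(\Phi)^2}{2q'(\Phi^2)}.\tag{7}$$

Take $\Phi(z)=\sum_is_iz_i^3$ with $s_i=\mathrm{sign}\,\kappa_i$, and let $W\sim q$. The coordinates of $W$ are independent and centered, so $\mathbb E(QW)_i^3=\sum_kQ_{ik}^3\kappa_k$. Moreover,
$$1-Q_{ii}^3\le3\Pi_{ii},\qquad\sum_{k\ne i}|Q_{ik}|^3\le\sum_k\Pi_{ik}^2=\Pi_{ii}.$$
Since $\mathrm{tr}\,\Pi\le M$, we obtain $q'(\Phi)\ge m$.

The law $q$ has Poincaré constant at most $2$. For $|u|\le1$, this gives $\mathbb E\langle u,W\rangle^2\le2$ and $\mathrm{Var}(\langle u,W\rangle^2)\le16$. Hence $\mathbb E\langle u,W\rangle^4\le20$. A further application gives
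$$\mathrm{Var}\,\Phi(QW)\le2\cdot9\sum_i\mathbb E(QW)_i^4\le360n.$$
Substituting in (7) proves the lemma. $\square$

*Proof of Theorem 1(a).* Put $b=1+2\sigma$. Let $\mathsf P$ be uniform on the functions
$$y\mapsto g(y_i+b)-g(b),\qquad i=1,\dots,n.$$
Each is a two-component element of $\mathcal F$ with means $\pm Re_i$. Under $\pi[f_{\mathsf P}]^x$, the first $n$ coordinates of $Y-x$ are independent, with densities proportional to
$$\exp\big(-z^2/2+\theta\,[g(w_i+z)-g(w_i)]\big),\qquad\theta=1/n,\quad w_i=x_i+b.$$
Since $g''\le R^2$, the curvature condition of Lemma 3 holds for $n\ge2R^2$.

Let $\kappa(\theta,w)$ be the third central moment of this density. The bracket is bounded by $R|z|$, so $\partial_\theta^2\kappa$ is bounded uniformly over $w\in\mathbb R$ and $\theta\in[0,1]$. Differentiating at $\theta=0$ and integrating by parts gives
$$\kappa(\theta,w)=\theta k(w)+O(\theta^2),\qquad k(w)=\mathbb E\big[(Z^3-3Z)g(w+Z)\big]=\mathbb Eg'''(w+Z).$$

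The function $g'''(z)=-2R^3\,\mathrm{sech}^2(Rz)\tanh(Rz)$ is odd, negative for $z>0$, and bounded by $R^3$ in absolute value. Thus $|k|\le R^3$, and for $w>0$,
$$k(w)=\int_0^\infty g'''(s)\big[\gamma(s-w)-\gamma(s+w)\big]\,ds<0.$$
Hence $k_0=\min_{1\le w\le1+4\sigma}|k(w)|$ is positive. For all sufficiently large $n$, we have $|\kappa(1/n,w)|\le2R^3/n$ for every $w$, and $|\kappa(1/n,w)|\ge k_0/(2n)$ on $[1,1+4\sigma]$.

By Markov's inequality, with probability at least $1/2$, at least half of $X_1,\dots,X_n$ satisfy $|X_i|\le2\sigma$. For such $x$,
$$m\ge k_0/4-8R^3M/n.$$
Take $n=C_0M\le d$ with a sufficiently large integer $C_0=C_0(R,\sigma)$. Then $m\ge k_0/8$.

Marginalizing to the first $n$ coordinates preserves central symmetry of the components and does not increase KL. Lemma 3 therefore bounds the conditional divergence below by $c/n$ for these $x$. Integrating over $x$ proves (a), including its extension to symmetric components. $\square$

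*Proof of Theorem 1(b).* Part (a) and (4) give the terms $T/M$ and $1/M$.

For the remaining terms, draw $p$ uniformly from $[0,1]$. Given $p$, let $f_t(y)=Ry_1$ with probability $p$, and $f_t(y)=-Ry_1$ otherwise. Then $\pi[f_{\mathsf P}]^x=\gamma_{x+R(2p-1)e_1}$. The Talagrand and Jensen inequalities give
$$\mathrm{KL}(\pi_t\Vert\pi[f_{\mathsf P}])\ge\tfrac12\big(\mathbb E_{\pi_t}[Y_1-X_1]-R(2p-1)\big)^2.$$
After $t-1$ observations, the expected posterior variance of $p$ is $1/(6(t+1))$. Averaged over $p$, the expected divergence is therefore at least $R^2/(3(t+1))$.

By (4), some $p$ gives expected regret at least $c\log(eT)$. Likewise, some $p$ gives expected divergence at least $c/T$ in round $T+1$. For each claim, choose whichever of the two constructions gives the larger bound. $\square$

### A.3 Proof of Theorem 2

In this proof, constants may depend on $\delta$. All $o(\cdot)$ terms refer to $M\to\infty$ and are uniform in $x$ and $\omega$.

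**The family.** Put $D=\lceil M^{\delta/3}\rceil\le d$, $n=\lceil M^{1+\delta}\rceil$ and $k=\lceil27/\delta\rceil$. For large $M$, we have $nD^{-k/3}\le1$. There are also unit vectors $a_1,\dots,a_n\in\mathbb R^D$ with
$$|\langle a_i,a_j\rangle|\le D^{-1/3}\qquad(i\ne j).$$
Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality and a union bound.

For $\omega\in[0,1]^n$, define
$$f_\omega(y)=\frac1n\sum_i\omega_i\,g(\langle a_i,y\rangle).$$
This equals $f_{\mathsf P}$ for the law with mass $\omega_i/n$ on $g(\langle a_i,\cdot\rangle)$ and the remaining mass on $0$. It satisfies $\mathrm{Lip}(f_\omega)^2\le R^2(1/n+D^{-1/3})=o(1)$.

Fix $x$, translate by $-x$, and marginalize to the first $D$ coordinates. Write the resulting law of $\pi[f_\omega]^x$ as $q_\omega=u_\omega^2\gamma$ with $u_\omega>0$. Norms and inner products of functions are taken in $L^2(\gamma)$ unless indicated. Lemma 1(a) gives $\|u_\omega-1\|=o(1)$.

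**Test functions.** Put $w_i=\langle a_i,x\rangle$ and $G_i(z)=g(w_i+\langle a_i,z\rangle)$. Let $\psi_i$ be the part of the Hermite expansion of $G_i$ of degree at least $k$.

We can write $\|\psi_i\|^2=e(w_i)$, where $e$ is continuous and at most $R^2$. The function $e$ is positive because $g$ is not a polynomial. Since $G_i$ is $R$-Lipschitz and only finitely many Hermite terms are removed, $\|\psi_i\|_{L^4(\gamma)}\le C$. Hermite orthogonality gives $|\langle\psi_i,\psi_j\rangle|\le R^2|\langle a_i,a_j\rangle|^k$. Hence
$$\text{the Gram matrix of }(\psi_i)\text{ has operator norm at most }2R^2.\tag{8}$$

Differentiation gives
$$\partial_{\omega_i}u_\omega=\frac1{2n}u_\omega\big(G_i-q_\omega(G_i)\big).$$
By Lemma 1(b), this has norm at most $C/n$. By Lemma 1(a), $\|G_i-q_\omega(G_i)\|_{L^4(\gamma)}\le C$. Hölder's inequality and $\|u_\omega-1\|=o(1)$ then give
$$\langle\partial_{\omega_i}u_\omega,\psi_i\rangle=\frac{e(w_i)+o(1)}{2n}.$$

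Now take $\omega$ uniform on $\{0,1\}^n$, and put $\Psi_\omega=\sum_i(2\omega_i-1)\psi_i$ and $\bar u=\mathbb E_\omega u_\omega$. Integrating the derivative along each edge of the cube, and using the Efron–Stein inequality for the second bound, we obtain
$$\mathbb E_\omega\langle u_\omega,\Psi_\omega\rangle=\frac1{4n}\sum_ie(w_i)+o(1),\qquad\mathbb E_\omega\|u_\omega-\bar u\|^2\le\frac Cn.\tag{9}$$

**Covering the mixtures.** We claim that there is a finite set $\mathcal E$ of unit vectors in $L^2(\gamma)$ with
$$\log(2|\mathcal E|)\le CMD^2\log n=o(n),$$
such that every $M$-component Gaussian mixture $\rho$ on $\mathbb R^D$ satisfies
$$\min_{\xi\in\mathcal E}\|\xi-u_\omega\|^2\le C\big(\mathrm{KL}(\rho\Vert q_\omega)+n^{-2}\big).\tag{10}$$

This is trivial when the divergence exceeds one. Otherwise, Lemma 1(c) and Talagrand's inequality give $\rho(|z|^2)\le CD$. We simplify $\rho$ in three steps.

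First, convolve $\rho$ and $q_\omega$ with $\mathcal N(0,n^{-4}I)$. Their Hellinger distance does not increase. By convexity and the gradient bound for translations of $\sqrt{q_\omega}$, the law $q_\omega$ moves by squared Hellinger distance at most
$$\tfrac14n^{-4}\,q_\omega(|\nabla\log q_\omega|^2)\le CDn^{-4}.$$

Second, replace every component with $|m_j|^2+\mathrm{tr}\,\Sigma_j>n^4$ by $\gamma$. These components have total weight at most $CDn^{-4}$, so this costs $O(n^{-2})$ in squared Hellinger distance.

Third, the components now satisfy $|m_j|\le n^2$ and $n^{-4}I\preceq\Sigma_j\preceq n^4I$. On this region, the Gaussian KL formula and Pinsker's inequality show that the mixture is $n^{O(1)}$-Lipschitz in total variation as a function of its at most $3MD^2$ parameters. A parameter net of size $\exp(CMD^2\log n)$ therefore achieves total variation error $n^{-2}$.

Let $\mathcal E$ consist of the square roots of the densities of these net mixtures relative to $\gamma$. The triangle inequality proves (10).

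**Comparison.** For each $\omega\in\{0,1\}^n$, choose any $\pi_\omega\in\mathcal G_M$. Put
$$\mathcal K(x)=\mathbb E_\omega\mathrm{KL}(\pi_\omega^x\Vert\pi[f_\omega]^x)+n^{-2}.$$
By data processing and (10), there are $\xi_\omega\in\mathcal E$ with $\mathbb E_\omega\|\xi_\omega-u_\omega\|^2\le C\mathcal K(x)$.

For fixed $\xi$, the variable $\langle\xi-\bar u,\Psi_\omega\rangle$ is a Rademacher sum. By (8), its variance is at most $2R^2\|\xi-\bar u\|^2$. The sub-Gaussian maximal inequality gives, with $0/0=0$,
$$\mathbb E_\omega\max_{\xi\in\mathcal E}\frac{\langle\xi-\bar u,\Psi_\omega\rangle^2}{\|\xi-\bar u\|^2}\le C\log(2|\mathcal E|)=o(n).$$
Also, $\|\Psi_\omega\|\le R\sqrt{2n}$ and $\mathbb E_\omega\langle\bar u,\Psi_\omega\rangle=0$. Cauchy–Schwarz and (9) yield
$$\begin{aligned}\mathbb E_\omega\langle u_\omega,\Psi_\omega\rangle&=\mathbb E_\omega\langle u_\omega-\xi_\omega,\Psi_\omega\rangle+\mathbb E_\omega\langle\xi_\omega-\bar u,\Psi_\omega\rangle\\&\le C\sqrt{n\mathcal K(x)}+o(\sqrt n)\big(\sqrt{\mathcal K(x)}+n^{-1/2}\big).\end{aligned}$$

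Integrate over $x$. By (9), the left side is at least $\frac3{16}\min_{|w|\le2\sigma}e(w)-o(1)$. Jensen's inequality therefore gives $\mathbb E\mathcal K(X)\ge c/n$ for large $M$.

The models $\pi_\omega$ were arbitrary. Hence, for large $M$, some $\omega$ satisfies $\inf_{\pi\in\mathcal G_M}\mathrm{KL}(\pi\Vert\pi[f_\omega])\ge c/(2n)$. The regret bound follows from (4). $\square$

### A.4 Proof of Theorem 3

Put $a=d^{-1/2}(1,\dots,1)$, and let $\mathsf P$ be uniform on $\{0,\ g(\langle a,\cdot\rangle)\}$. Under $\pi[f_{\mathsf P}]^x$, the variable $\langle a,Y\rangle$ has density
$$q_w(z)\propto e^{-(z-w)^2/2}\sqrt{\cosh(Rz)},\qquad w=\langle a,x\rangle.$$

Suppose that its characteristic function satisfied $|\hat q_w(\xi)|\le e^{-\xi^2/2}$ for all $\xi$. Fourier inversion would extend $q_w$ to an entire function. This is impossible, because $\cosh$ has simple zeros and hence no entire square root.

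By continuity in $w$ and compactness, there are therefore $\Xi,\beta>0$, depending only on $R,\sigma$, such that every $|w|\le2\sigma$ admits a frequency $|\xi|\le\Xi$ with
$$|\hat q_w(\xi)|\ge e^{-\xi^2/2}+\beta.\tag{11}$$

Fix $x$ with $|w|\le2\sigma$. Let $\rho=\sum_j\alpha_j\rho_j$ be a mixture of $M$ Gaussians with diagonal covariances, and suppose that $\mathcal K:=\mathrm{KL}(\rho\Vert\pi[f_{\mathsf P}]^x)\le1$. Since $\alpha_j\rho_j\le\rho$, Lemma 1(c) gives
$$\sum_j\alpha_j\mathrm{KL}(\rho_j\Vert\gamma_x)=\mathrm{KL}(\rho\Vert\gamma_x)+\sum_j\alpha_j\mathrm{KL}(\rho_j\Vert\rho)\le2+2R^2+\log M.$$

Let $s_j$ be the variance of $\langle a,Y\rangle$ under $\rho_j$. It equals the average diagonal entry of the covariance. By convexity,
$$\mathrm{KL}(\rho_j\Vert\gamma_x)\ge\tfrac d2(s_j-1-\log s_j)\ge\tfrac d2(\sqrt{s_j}-1)^2.$$
The map $t\mapsto e^{-t^2\xi^2/2}$ is $|\xi|$-Lipschitz. Therefore,
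$$\big|\mathbb E_\rho e^{i\xi\langle a,Y\rangle}\big|\le\sum_j\alpha_je^{-s_j\xi^2/2}\le e^{-\xi^2/2}+\Xi\sqrt{2(2+2R^2+\log M)/d}.$$

For $d\ge C\log(2M)$, the last term is at most $\beta/2$. Pinsker's inequality and (11) imply $\sqrt{2\mathcal K}\ge\beta/2$. Thus the conditional divergence is at least $\min(1,\beta^2/8)$ on a set of $\mu$-measure at least $3/4$. Integration and (4) complete the proof. $\square$

### A.5 Proofs of Lemma 4, Proposition 1 and Theorem 4

*Proof of Lemma 4.* Put $\ell_f=\sum_k\beta_km_k$, and choose $A_f$ so that its row space contains every $m_k$. Then $f(y)-\langle\ell_f,y\rangle=G(A_fy)$, where
$$G(u)=\log\sum_k\beta_ke^{\langle A_f(m_k-\ell_f),u\rangle}.$$
Jensen's inequality gives $G\ge0$, and clearly $G(u)\le2R|u|$.

Every partial derivative of $G$ of positive order is a joint cumulant of a random vector of norm at most $2R$. It is therefore bounded in terms of its order and $R$. Hence $|(I-\Delta)^{K+1}G-G|\le\lambda$ for some $\lambda=\lambda(K,R)$. Define
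$$c_f=\lambda+(I-\Delta)^{K+1}G.$$
This function satisfies $0\le c_f(u)\le2\lambda+2R|u|$.

For a smooth $\varphi$ whose derivatives have polynomial growth, the heat semigroup $P_t\varphi(u)=\mathbb E\varphi(u+\sqrt{2t}Z)$ satisfies
$$\int_0^\infty e^{-t}P_t(\varphi-\Delta\varphi)\,dt=-\int_0^\infty\frac d{dt}\big(e^{-t}P_t\varphi\big)\,dt=\varphi.$$
Apply this identity $K+1$ times. A sum of $K+1$ independent unit exponentials has the law of $\tau$, so (5) follows. $\square$

*Proof of Proposition 1.* We first bound the moments of $H$ and then pass to divergences.

**First moment.** Integrating over $U$ cancels $p_S$. Averaging over the $f^i$ and $\tau_i$ and using (5), we get
$$\mathbb EH(y)=\sum_{n\ge1}\frac{(\log h(y))^n}{n!}=h(y)-1.\tag{12}$$

**Second moment.** Let $\Pi$ project onto the row space of $A$. It has rank at most $NK$ and does not depend on the $\tau_i$. For any vectors $u,z$, Cauchy–Schwarz gives
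$$\begin{aligned}\langle z,u\rangle&=\langle z,u-Ay\rangle+\langle A^{\mathsf T}z,\Pi y\rangle\\&\le(z^{\mathsf T}Sz)^{1/2}\Big((u-Ay)^{\mathsf T}B^{-1}(u-Ay)+|\Pi y|^2/\varsigma\Big)^{1/2}.\end{aligned}$$
Taking $z=S^{-1}u$ bounds $u^{\mathsf T}S^{-1}u$ by the expression in the last parentheses.

The diagonal entries of $S$ in block $i$ equal $2\tau_i+\varsigma$. Hadamard's determinant inequality therefore gives
$$\frac{p_B(u-Ay)}{p_S(u)}\le e^{|\Pi y|^2/(2\varsigma)}\prod_{i=1}^N\Big(1+\frac\varsigma{2\tau_i}\Big)^{r/2}.\tag{13}$$

In the integral for $\mathbb E_UH(y)^2$, apply (13) to one likelihood ratio. The remaining integral is against $p_B(u-Ay)$ and factors over the blocks. Each factor satisfies
$$\mathbb E_Z\,c_{f^i}\big(A_{f^i}y+\sqrt{2\tau_i}Z\big)^2\le C(1+|\Pi y|^2)(1+\tau_i).$$
Moreover, $\mathbb E[(1+\tau)(1+\varsigma/(2\tau))^{r/2}]\le C$, since the density of $\tau$ is proportional to $t^Ke^{-t}$. Using $t^N\le N!\,(2\varsigma)^Ne^{t/(2\varsigma)}$, we obtain
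$$\mathbb E\big[H(y)^2\mid N,f^1,\dots,f^N\big]\le\frac{C^N}{(N!)^2}(1+|\Pi y|^2)^Ne^{|\Pi y|^2/(2\varsigma)}\le\frac{C^N}{N!}e^{|\Pi y|^2/\varsigma}.$$

Let $W=X+Z$ be independent of the sampler, and let $Z'$ be a further independent standard Gaussian. Assumption 1 and the choice of $\varsigma$ give, for fixed $\Pi$,
$$\mathbb Ee^{2|\Pi W|^2/\varsigma}=\mathbb Ee^{2\langle\Pi Z',W\rangle/\sqrt\varsigma}\le\mathbb Ee^{|\Pi Z'|^2/4}\le2^{NK/2}.$$
Since $|\Pi(W+\ell)|^2\le2|\Pi W|^2+2R^2$, it follows that $\mathbb EH(W+\ell)^2\le\sum_{n\ge1}C^n/n!<\infty$, uniformly in $d$ and $\mathsf P$.

Put $\zeta=\hat h-h$. By (12) and independence of the repetitions,
$$\mathbb E\zeta(y)=0,\qquad\mathbb E\,\gamma_{X+\ell}(\zeta^2)\le C/(M-1).\tag{14}$$

**Divergences.** Fix $x$, and put $\Gamma=\gamma_{x+\ell}$, $J=\Gamma(h)$ and $\hat J=\Gamma(\hat h)$. Both normalizers are at least one, because $h,\hat h\ge1$. The two conditional laws are
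$$q:=\pi[f_{\mathsf P}]^x=h\Gamma/J,\qquad\rho:=\hat\pi^x=\hat h\Gamma/\hat J.$$
Let $\varphi=f_{\mathsf P}-f'-q(f_{\mathsf P}-f')$. Then
$$\mathrm{KL}(\rho\Vert\pi[f']^x)-\mathrm{KL}(q\Vert\pi[f']^x)=\mathrm{KL}(\rho\Vert q)+\rho(\varphi).\tag{15}$$

For the first term, $\hat J\log(\hat J/J)\ge\hat J-J$ and $\log t\le t-1$ give
$$\mathrm{KL}(\rho\Vert q)\le\hat J\,\mathrm{KL}(\rho\Vert q)\le\Gamma\big(\hat h\log(\hat h/h)-\hat h+h\big)\le\Gamma(\zeta^2/h)\le\Gamma(\zeta^2).$$

For the second term, $\Gamma(h\varphi)=0$ implies
$$\rho(\varphi)=\frac{\Gamma(\zeta\varphi)}J-\frac{\Gamma(\zeta\varphi)\,\Gamma(\zeta)}{J\hat J}.$$
Both $\varphi$ and $\log h$ are $2R$-Lipschitz, and $q(\varphi)=0$. Lemma 1(a) and the Poincaré inequality therefore give $\|\varphi\|_{L^2(\Gamma)}\le2R(1+2R)$, uniformly in $x$.

By (14), the first fraction is integrable and has mean zero. By Cauchy–Schwarz, the second has absolute value at most $2R(1+2R)\Gamma(\zeta^2)$. Averaging (15) over the sampler and over $x$, and applying (14), proves the proposition. $\square$

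*Proof of Theorem 4.* Let $M\ge2$ and $t\ge2$. Condition on the past and on $f_t$. The learner's current randomness is independent of both, so Proposition 1 gives
$$\mathbb E\big[F_t(\pi_t)-F_t(\pi[\bar f_{t-1}])\big]\le C/M.$$
For $t=1$, the difference is zero. Summing and applying the pathwise bound of Lemma 2 proves the regret bound.

For an i.i.d. stream, apply Proposition 1 to the empirical law of $f_1,\dots,f_T$, with $f'=f_{\mathsf P}$. The second part of Lemma 2 then gives the convergence bound.

For $M=1$, (2) and (6) show that $\mathrm{KL}(\pi[0]\Vert\pi[f])\le R^2(1+R)^2/2$ for every $R$-Lipschitz $f$. Since all costs are nonnegative, both claims follow in this case as well. $\square$
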